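\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Limit laws and Lyapunov exponents for analytic families of random matrices}
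\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider products of independent copies of a random $d\times d$ complex matrix which depends analytically on a parameter, with bounded coefficients and bounded inverse, such as $A+\eps B$. We prove that either the Lyapunov exponents coincide for all small $\eps>0$, or the difference between the extreme ones is equivalent to $c\,\eps^q$ or to $c\,\eps^q/|\log\eps|$, with $c>0$ and $q\geq0$ rational. No irreducibility and no regularity of the law are assumed. When the family generates a group with semisimple Zariski closure, $q$ is read from the spectral radius of a finite matrix, and the logarithmic case is governed by a limit law: the rescaled logarithm of the norm of the conjugated product converges to a Brownian last passage time. We apply this to the random field Potts chain and to a walk on geodesics and horocycles.
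\end{abstract}

\section{Introduction}

The Lyapunov exponents of a product of bounded independent random matrices depend continuously on the matrices \cite{AEV}. Weak disorder problems ask for more: if the exponents of $A$ all coincide, how fast do those of $A+\eps B$ separate? Emme and Hubert \cite{EH}, who were led to products of matrices $A+\eps B$ by a question on sums of digits, showed that if $A$ is the identity and $\eps=t/n$, then a product of $n$ factors converges to $\exp(t\,\E B)$, even for ergodic sequences. For a general $A$, one would like to know after how many factors a limit law appears, and what it says about the exponents.

The answer is known in special cases, and it varies. Perturbations of rotations typically have exponents of order $\eps^2$. Sadel and Schulz-Baldes \cite{SS} treat them in any dimension under a transitivity assumption, and Sadel and Vir\'ag \cite{SVi} obtain diffusion limits at this scale. A Jordan block gives the order $\eps^{2/3}$ found by Derrida and Gardner \cite{DG}, and other fractional powers occur for nilpotent stochastic equations \cite{PW}. The continuum limits in $SL_2(\R)$ are computed in \cite{CLTT}. If $A$ is a random diagonal $2\times2$ matrix with equal exponents, which is the critical case of the model of Derrida and Hilhorst \cite{DH}, the order is $1/|\log\eps|$. This is proved, with error terms, in \cite{GG,DSS,CGGH}; we know of no such equivalent in higher dimension. The more general results \cite{TV,LV} are upper bounds. We show that, in every dimension, a power and a power divided by a logarithm are the only possibilities.

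An \emph{analytic family} is a random series $g(\eps)=\sum_{k\geq0}\eps^kA^{(k)}$ of $d\times d$ complex matrices such that $\|A^{(k)}\|\leq C^{k+1}$ and $\|(A^{(0)})^{-1}\|\leq C$ almost surely, for a deterministic $C$. Its law may have finite support. Let $g_1,g_2,\dots$ be independent copies of $g$, let $\Pi_n=g_1\cdots g_n$, and let $\lambda_1(\eps)\geq\dots\geq\lambda_d(\eps)$ be the Lyapunov exponents. Their mean $\bar\lambda(\eps)=\frac1d\E\log|\det g(\eps)|$ is analytic.

\begin{theorem}\label{t.main}
Let $g$ be an analytic family. Either $\lambda_1(\eps)=\lambda_d(\eps)$ for all small $\eps>0$, or there exist a rational $q\geq0$, an integer $m\in\{0,1\}$ and reals $c_1\geq\dots\geq c_d$ with $c_1>0>c_d$ such that, as $\eps\to0^+$,
$$
\lambda_k(\eps)=\bar\lambda(\eps)+\big(c_k+o(1)\big)\frac{\eps^q}{|\log\eps|^m}\qquad(1\leq k\leq d).
$$
\end{theorem}

For a deterministic $g$, this follows from Puiseux's theorem on eigenvalues, and $m=0$. If $\lambda_1(0)>\lambda_d(0)$, the theorem only asserts continuity. It has no analogue for $\lambda_1(\eps)-\lambda_1(0)$ in that case, since this increment can behave like an irrational power \cite{GGG}.

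Theorem \ref{t.main} comes from two limit laws. Let $\K$ be the field of convergent complex Puiseux series, seen as germs of functions of $\eps>0$. Assume that $|\det g|=1$, and let
$$
r(\eps)=\lim_{n\to\infty}\big(\E\|\Pi_n\|^2\big)^{1/n}\geq1 .
$$
This is the spectral radius of the matrix $\E[g\otimes\bar g]$, so $r\in\K$. If $r\equiv1$, all the exponents vanish. Otherwise
\begin{equation}\label{e.q}
r(\eps)-1\sim a\,\eps^q\quad\text{for some }a>0\text{ and some rational }q\geq0 .
\end{equation}
We then let $Q(\eps)$ be the Cholesky factor defined by $QQ^*=\sum_{n\geq0}r^{-2n}\,\E[\Pi_n\Pi_n^*]$. One has $q>0$, for instance, when $g(0)$ is block triangular with unitary diagonal blocks.

\begin{theorem}\label{t.diffusion}
Let $g$ be an analytic family with $|\det g|=1$ which satisfies \eqref{e.q} with $q>0$. There are a compact group $K\subset U(d)$ and a left-invariant, possibly degenerate, diffusion $Z$ on $GL_d(\C)/K$ such that the process
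$$
\big(Q^{-1}\,\Pi_{\lfloor s\eps^{-q}\rfloor}\,Q\,K\big)_{s\geq0}
$$
converges in law to $Z$. This limit is not trivial: $\E\tr Z_sZ_s^*\geq e^{as}$.
\end{theorem}

Put $\lambda_*=\lim_{s\to\infty}\frac1s\E\log\|Z_s\|$ if $q>0$, and $\lambda_*=\lambda_1(0)$ if $q=0$. The second limit law takes over when $\lambda_*=0$. Let $W$ be a centred Brownian motion in $\R^J$, with any covariance. An \emph{itinerary} is a sequence $\gamma=(j_0,\dots,j_k)$ in $\{1,\dots,J\}$ whose consecutive terms are distinct. Given a cost in $[0,\infty]$ for each itinerary, the \emph{last passage time} is
\begin{equation}\label{e.lpp}
\Lambda(s)=\sup_{\gamma}\ \sup_{0=t_0\leq\dots\leq t_{k+1}=s}\ \Big(\sum_{l=0}^k\big(W_{j_l}(t_{l+1})-W_{j_l}(t_l)\big)-\cost(\gamma)\Big).
\end{equation}

Let $\Omega\subset GL_d(\K)$ be the support of $g$, for the convergence of coefficients, and let $\Gamma$ be the group that it generates. We say that $g$ is \emph{of semisimple type} if the identity component of the Zariski closure of $\Gamma$ is semisimple. This implies $|\det g|=1$. It holds if $\det g=1$ and the law of $g(\eps)$ is strongly irreducible on $\C^d$ for arbitrarily small $\eps>0$, because the identity component is then irreducible.

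\begin{theorem}\label{t.critical}
Let $g$ be an analytic family of semisimple type which satisfies \eqref{e.q}.
\begin{enumerate}
\item If $\lambda_*>0$, then $\lambda_1(\eps)\sim\lambda_*\,\eps^q$.
\item If $\lambda_*=0$, there is an almost surely finite last passage time \eqref{e.lpp}, with rational or infinite costs, such that for every $s>0$
$$
\frac1{|\log\eps|}\log\big\|Q^{-1}\,\Pi_{\lfloor s\eps^{-q}|\log\eps|^2\rfloor}\,Q\big\|\longrightarrow\Lambda(s)\quad\text{in law},
$$
and
$$
\lambda_1(\eps)\sim\kappa\,\frac{\eps^q}{|\log\eps|},\qquad\kappa=\lim_{s\to\infty}\frac{\E\Lambda(s)}s\in(0,\infty).
$$
\end{enumerate}
\end{theorem}

For these families, finding $q$ is a matter of linear algebra. For example, if $g=\left(\begin{smallmatrix}2+\eps v&-1\\1&0\end{smallmatrix}\right)$ with $v$ real, bounded, centred and of variance $1$, then $(r-1)^3=\eps^2r(r+1)$, which gives the exponent $2/3$ of \cite{DG}.

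\begin{remark}
The heuristics are as follows. The second moment detects the first time, $\eps^{-q}$, at which the product grows in a way that no conjugation can undo. If this motion has zero exponent, it is essentially block triangular, and the logarithms of the sizes of its diagonal blocks are centred Brownian motions. A round trip between two blocks costs a power of $\eps$, and the Brownian fluctuations pay for it after a time $\eps^{-q}|\log\eps|^2$. During that time the logarithm of the norm gains about $|\log\eps|$.

The difficulty is that the limit forgets these transitions, and that they might cancel each other. We therefore view the product in the algebra that it generates, with a norm for which it is isotropic. This algebra has a limit of the same dimension, in which all the transitions remain visible.
\end{remark}

Several ideas are borrowed. Dujardin and Favre \cite{DF} treat a family as one representation over a valued field, in order to study exponents which blow up. The test functions of Section \ref{s.diffusion} follow Kurtz \cite{Ku}, and the resolvent bound in Lemma \ref{l.moments} follows Davies and Simon \cite{DS}. The choice of a module in Lemma \ref{l.continuity} is in the spirit of Ribet's lemma \cite{Ri}. For the Ising chain, the description by extrema of a Brownian path appears in \cite{FLM}.

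\section{Proof of Theorem \ref{t.diffusion}}\label{s.diffusion}

Throughout the paper $\eps$ is small, $T=\eps^{-q}$ and $\ell=|\log\eps|$. The constants $c,C>0$ do not depend on $\eps$, and neither do the constants implicit in ``exponential tails''. We allow families which are analytic in a root of $\eps$, as this is only a change of parameter.

The field $\K$ is algebraically closed and stable under complex conjugation, so the Gram--Schmidt and Cholesky procedures can be carried out in it. \emph{A bounded element of $\K$ converges as $\eps\to0$, at a rate $O(\eps^c)$.} A \emph{random Puiseux series} is a series $x=\sum_{k\geq k_0}x_k\eps^{k/p}$ with $\|x_k\|_{L^\infty}\leq C^{k-k_0+1}$. Its expectation is in $\K$, and its first non-zero coefficient shows that
\begin{equation}\label{e.norms}
\|x(\eps)\|_{L^\infty}\leq C\|x(\eps)\|_{L^2}.
\end{equation}
An algebraic identity over $\K$ holds for almost every $g$ if and only if it holds on $\Omega$, and it is then valid on a deterministic interval of values of $\eps$.

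We use geometric times with values in $\{0,1,\dots\}$, independent of the matrices. The time $N$ satisfies $\Prob(N=n)=(1-r^{-2})r^{-2n}$, and $N_\alpha$ has mean $T/\alpha$. Note that $T/\E N$ has a positive limit. A random Puiseux matrix $y$ is \emph{normalized} if $|\det y|=1$, if $\E[yy^*]\leq r^2I$, and if $\E[y\otimes\bar y]$ has spectral radius $r$. We then write $Y_n=y_1\cdots y_n$.

\begin{proof}[Proof of Theorem \ref{t.diffusion}]
The law of $N+1$ is at most $r^2$ times that of $N$, and $QQ^*$ is proportional to $\E[\Pi_N\Pi_N^*]$. Hence $Q^{-1}gQ$ is normalized. For later use, we prove the theorem for the products $Y_n$ of any normalized $y$, of size $D$. We need the following bounds.

\begin{lemma}\label{l.moments}
Let $y$ be normalized, with $q\geq0$. Then $y$ is bounded, and for all $k$ and $n$
$$
\E\max_{i\leq n}\|Y_i\|^k\leq C_ke^{C_kn/T},\qquad \E\big[(1+N/T)\|Y_N\|^2\big]\leq C .
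$$
\end{lemma}

\emph{The compact group.} Let $\cP_k$ be the space of real polynomials of degree at most $k$ on the real vector space $M_D(\C)$. It is preserved by the operator $\cG_\eps f(x)=T\,\E[f(xy)-f(x)]$. By the lemma, for large $\alpha$ and small $\eps$ the operator
$$
\alpha(\alpha-\cG_\eps)^{-1}f(x)=\E f(xY_{N_\alpha})
$$
has norm at most $C_k$ on $\cP_k$. Its entries are in $\K$, so $R_\alpha=\lim_{\eps\to0}(\alpha-\cG_\eps)^{-1}$ exists. The $R_\alpha$ satisfy the resolvent identity. Thus they have a common kernel and a common range, and $\alpha R_\alpha$ tends to the identity on this range as $\alpha\to\infty$. As the dimension is finite, the kernel and the range are complementary, $\alpha R_\alpha$ tends to a projection $E$, and $R_\alpha=(\alpha-\cG)^{-1}$ on the range of $E$, for some operator $\cG$. These constructions are compatible as $k$ varies, and commute with left translations.

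Let $\alpha(\eps)\to\infty$ so slowly that $\E f(xY_{N_{\alpha(\eps)}})\to Ef(x)$ for every polynomial $f$. If $\mu$ is a limit point of the laws of $Y_{N_{\alpha(\eps)}}$, then $Ef(x)=\int f(xh)\,d\mu(h)$. From $\E\tr Y_nY_n^*\leq Dr^{2n}$ we get $\int\tr hh^*\,d\mu\leq D$. Since $|\det h|=1$, the measure $\mu$ is carried by $U(D)$. Now $E^2=E$ gives $\mu*\mu=\mu$, so $\mu$ is the Haar measure of a compact subgroup $K$. The range of $E$ is therefore the algebra $\cP^K$ of right $K$-invariant polynomials.

\emph{Tightness.} For $f\in\cP^K$ and a large fixed $\alpha$, put $f_\eps=(\alpha-\cG_\eps)^{-1}(\alpha-\cG)f$. Then $f_\eps\to f$ and $\cG_\eps f_\eps\to\cG f$. As $T\to\infty$, this forces $\E f(y(0))=f(I)$. The same holds for $f^2$, and $\cP^K$ separates the cosets of $K$, so $y(0)\in K$ almost surely.

The sequence $f_\eps(Y_n)-T^{-1}\sum_{i<n}\cG_\eps f_\eps(Y_i)$ is a martingale. By Lemma \ref{l.moments}, it differs from
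$$
f(Y_n)-T^{-1}\sum_{i<n}\cG f(Y_i)
$$
by an error whose maximum over $n\leq sT$ tends to $0$ in every $L^p$. Using this for $f$ and $f^2$, we get $\E(f(Y_{\tau+n})-f(Y_\tau))^2\leq Cn/T+o(1)$ for stopping times $\tau\leq sT$ and $n\leq T$. By Hilbert's theorem $\cP^K$ has finitely many generators $f_i$, and they embed $GL_D(\C)/K$ smoothly in a Euclidean space, the image of $\{|\det|=1\}$ being closed. Aldous's criterion shows that the processes $Y_{\lfloor sT\rfloor}K$ are tight. Their jumps tend to $0$ because $y(0)\in K$. So every limit point $Z$ is continuous and solves the martingale problem for $\cG$.

\emph{Uniqueness.} The semimartingales $f_i(Z)$ have drifts $\cG f_i$ and covariations $\cG(f_if_j)-f_i\cG f_j-f_j\cG f_i$. These are smooth functions. The latter matrix is non-negative everywhere, since a left translation starts $Z$ at any point. Uniqueness in law holds for such coefficients \cite[Chapters 5 and 6]{SV}, as one sees in charts made of some of the $f_i$. This proves the convergence. Finally $\E\tr Y_nY_n^*\geq r^n$, and this inequality passes to the limit by Lemma \ref{l.moments}.
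\end{proof}

\begin{proof}[Proof of Lemma \ref{l.moments}]
The matrix $y$ is bounded by \eqref{e.norms}. So the eigenvalues $s_j$ of $yy^*$, whose product is $1$, stay in a compact subset of $(0,\infty)$, and
$$
\E\sum_j(s_j-1)^2\leq C\,\E\sum_j(s_j-1-\log s_j)\leq C/T .
$$
By \eqref{e.norms} again, $\|yy^*-I\|\leq CT^{-1/2}$. For a unit row vector $v$ we thus have $|vy|^2=1+\zeta$ with $|\zeta|\leq CT^{-1/2}$ and $\E\zeta\leq C/T$, whence $\E|vy|^{2k}\leq e^{C_k/T}$. The first bound follows from the maximal inequality for the supermartingale $e^{-C_kn/T}|vY_n|^{2k}$.

The completely positive map $M(X)=r^{-2}\E[yXy^*]$ satisfies $M(I)\leq I$, so it is a contraction for the operator norm. Its eigenvalues $z_j$, listed with multiplicity, satisfy $|z_j|\leq1/r\leq1-c/T$. Put
$$
b_j(z)=\frac{(1-\bar z_j)(z-z_j)}{(1-z_j)(1-\bar z_jz)},\qquad\text{so that}\qquad\frac{1-b_j(z)}{1-z}=\frac{1-|z_j|^2}{(1-z_j)(1-\bar z_jz)} .
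$$
The moduli of the Taylor coefficients of these two functions sum to at most $3$ and $2/|1-z_j|$ respectively. By the Cayley--Hamilton theorem $\prod_jb_j(M)=0$, so $I=\sum_j(b_1\cdots b_{j-1}(1-b_j))(M)$. Therefore $\|(I-M)^{-1}\|\leq CT$. It remains to note that $\E[Y_NY_N^*]$ and $\E[(N+1)Y_NY_N^*]$ are equal to $(1-r^{-2})(I-M)^{-i}(I)$ for $i=1$ and $i=2$.
\end{proof}

We shall mostly use the theorem at geometric times.

\begin{lemma}\label{l.geometric}
Let $y$ be normalized, with $q\geq0$, and let $N'$ be a geometric time with $T/\E N'\to\alpha\in(0,\infty)$. Then $\max_{n\leq N'}\log\|Y_n^{\pm1}\|$ has exponential tails, and $Y_{N'}$ converges in law to a measure $\rho_\alpha$. The support $\Sigma$ of $\rho_\alpha$ does not depend on $\alpha$, and is a semigroup containing $I$ and $y(0)$. If $q>0$, then $K\subset\Sigma$ and $Z$ stays in $\Sigma/K$.
\end{lemma}

\begin{proof}
The tails come from Lemma \ref{l.moments} and $|\det Y_n|=1$. The convergence is clear if $q=0$. If $q>0$, the laws of $N'$ and of $N'+N_{\alpha(\eps)}$ are close in total variation, so every limit point is right $K$-invariant. Its image modulo $K$ is the law of $Z$ at an exponential time of rate $\alpha$, which determines it. In both cases the $\rho_\alpha$ are mutually equivalent. The law of $N_1+N_2$ is at most twice that of $N_1$, so $\rho_1*\rho_2\leq2\rho_1$ and $\Sigma$ is a semigroup. Finally, if $q>0$, then $Z_s\in\Sigma/K$ for almost every $s$, hence for every $s\geq0$ by continuity.
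\end{proof}

\section{Proof of Theorem \ref{t.critical}}

We use three results on a probability measure $\mu$ on $GL_D(\C)$ for which $\log\|h^{\pm1}\|$ is square integrable.
\begin{itemize}
\item (Furstenberg \cite{Fu}.) If $\mu$ is strongly irreducible and its exponents coincide, its support consists of multiples of unitary matrices in a suitable basis.
\item (Furstenberg and Kifer \cite{FK}.) The top exponent $\lambda$ is the largest of those of the composition factors. For a stationary measure $\nu$ on projective space, $\iint\log(|hv|/|v|)\,d\mu\,d\nu\leq\lambda$, with equality if every non-zero invariant subspace has top exponent $\lambda$.
\item (Aoun and Sert \cite{AS}.) The logarithm of the spectral radius of a product of $n$ factors, divided by $n$, tends almost surely to $\lambda$.
\end{itemize}
The semisimple type is used as follows: for every subgroup of finite index of $\Gamma$, algebraic representations are completely reducible, and their determinants are roots of unity.

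A \emph{family of algebras} is a unital $\K$-algebra $\cC$, of finite dimension $D$, with a basis in which the structure constants and the coordinates of the unit are bounded. It defines algebra structures $\cC_\eps$ on the Euclidean space $(\C^D,|\cdot|)$ for all small $\eps$, \emph{including $\eps=0$}. The left multiplications $L_x=L^\eps_x$ satisfy
$$
c|x|\leq\|L^\eps_x\|\leq C|x|,\qquad\|L^\eps_x-L^0_x\|\leq\eps^{c}|x| .
$$
We denote by $\pi_1,\dots,\pi_J$ the irreducible representations of $\cC_0$, and regard them as linear maps on $\C^D$. There are bounded orthogonal idempotents $e_1,\dots,e_J\in\cC$, of sum $1$, such that $\pi_i(e_j(0))=\delta_{ij}I$. Indeed, take $x\in\C^D$ with $\pi_j(x)=jI$ for all $j$, and let $e_j$ be the spectral idempotent of $x$ in $\cC$ for the eigenvalues which tend to $j$. A representation $\varpi:\cC\to M_u(\K)$ is \emph{bounded} if it is so on the basis. We write $\lambda(\cdot)$ for the top exponent of a random matrix, and $\lambda(G)=\lambda(L_G)$.

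\begin{proof}[Proof of Theorem \ref{t.critical}]
\emph{The limit algebra.} Let $\cB\subset M_d(\K)$ be the span of $\Gamma$, and $D$ its dimension. It has a basis made of products of elements of $\Omega$. The second moments of the coordinates of $\Pi_N$ in this basis form a positive definite matrix over $\K$. Its Cholesky factor provides a new basis in which $\Pi_N$ is isotropic:
$$
\E|\phi(\Pi_N)|^2=|\phi|^2\quad\text{for every linear form }\phi\text{ on }\C^D .
$$
Every $x$ is then equal to $\E[\langle x,\Pi_N\rangle\Pi_N]$, so every linear map $\varpi$ on $\C^D$ satisfies
\begin{equation}\label{e.bounded}
\|\varpi\|^2\leq\E\|\varpi(\Pi_N)\|^2 .
\end{equation}
The matrix $L_g$ is normalized. Indeed $\E|\phi\circ L_g|^2=\E|\phi(\Pi_{N+1})|^2\leq r^2|\phi|^2$, the determinant of $L_g$ is a root of unity, and the limit defining $r$ does not depend on the norm. By Lemma \ref{l.moments} and \eqref{e.bounded}, the maps $x\mapsto L_x$ and $x\mapsto Q^{-1}xQ$ are bounded. For each $\eps$, some value $w$ of $\Pi_N$ has $|w|+\|L_w\|\leq C$ and $|\det L_w|=1$, so the unit $L_w^{-1}w$ is bounded too. Thus $\cB$ is a family of algebras.

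We identify $x$ with $L_x$ and apply Lemma \ref{l.geometric}. It gives measures $\rho_\alpha$ on the group $\cB_0^\times$ of invertible elements, with support $\Sigma$. The two bounds of Lemma \ref{l.moments}, used on $\{N\leq sT\}$ and on $\{N>sT\}$, show that $|\Pi_N|^2$ is uniformly integrable. So the limit of $\Pi_N$ is still isotropic, and
\begin{equation}\label{e.span}
\Sigma\ \text{ spans }\ \cB_0 .
\end{equation}

\begin{lemma}\label{l.continuity}
Let $\cC$ be a family of algebras. Let $G_\eps\in\cC_\eps^\times$ be random elements which converge in law to $G_0\in\cC_0^\times$, and such that $\log^+|G_\eps^{\pm1}|$ has exponential tails. If the support of $G_0$ spans $\cC_0$, then $\lambda(G_\eps)\to\lambda(G_0)$.
\end{lemma}

With $G_\eps=\Pi_{N_1}$, this shows that $T\lambda_1(\eps)$ tends to the top exponent of $\rho_1$. Suppose that some deterministic conjugate of the $d\times d$ matrix $\Pi_{N_1}$ converges in law to a measure $\rho'$ for which $\log\|h\|$ is square integrable. Since $x$ and $L_x$ have the same spectrum, the spectral radius has the same law under $\rho_1^{*n}$ and under $\rho'^{*n}$. By the theorem of Aoun and Sert,
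\begin{equation}\label{e.first}
\lim_{\eps\to0}T\lambda_1(\eps)=\text{the top exponent of }\rho' .
\end{equation}
We can conjugate by $Q$ if $q>0$, and by $I$ if $q=0$. So this limit is $\lambda_*$, which proves the first assertion.

\emph{The case $\lambda_*=0$.} Let $\cC$ be a family of algebras. A random pair $(G,\xi)=(G_\eps,\xi_\eps)\in\cC_\eps\times\R^J$ is \emph{critical} if the following holds, for suitable bases of the $\pi_j$.
\begin{itemize}
\item[(C1)] It converges in law to a pair $(G_0,\xi_0)\in\cC_0^\times\times\R^J$, with $\Prob(G_0=1)\geq1/2$. The group generated by the support of $G_0$ spans $\cC_0$, and its Zariski closure is connected.
\item[(C2)] Both $\log^+|G|$ and $|\xi|$ have exponential tails, and $\E\xi=O(\eps^c)$. With probability $1-O(\eps^c)$, each $e^{-\xi^j}\pi_j(G)$ is within $\eps^c$ of a unitary matrix, where $\xi=(\xi^1,\dots,\xi^J)$.
\end{itemize}

\begin{lemma}\label{l.blocks}
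If $\lambda_*=0$, there exist a subgroup $\Gamma_1$ of finite index in $\Gamma$, a structure of family of algebras on its span $\cC$ for which the inclusion $\cC\to\cB$ is bounded, and a randomized stopping time $\tau$, with the following properties. The product $G=\Pi_\tau$ lies in $\Gamma_1$ and belongs to a critical pair $(G,\xi)$, where $\xi_0$ is not almost surely zero. Moreover $\E\tau\sim\beta T$ for some $\beta>0$, and $\tau/T$ and $\max_{n\leq\tau}\log^+|\Pi_n|$ have exponential tails.
\end{lemma}

Given a critical pair and a bounded representation $\varpi$ of $\cC$, let $\Lambda_\varpi$ be the last passage time \eqref{e.lpp} in which $W(1)$ has the covariance of $\xi_0$, and the costs are defined by
\begin{equation}\label{e.cost}
\sup_{|a_0|,\dots,|a_{k+1}|\leq1}\big\|\varpi(a_0e_{j_0}a_1e_{j_1}\cdots a_ke_{j_k}a_{k+1})\big\|\asymp\eps^{\cost(j_0,\dots,j_k)} .
\end{equation}
The coefficients of this multilinear map are bounded elements of $\K$, so the cost is a non-negative rational number, or $\infty$ if the map is zero.

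\begin{prop}\label{p.lpp}
Let $G_1,G_2,\dots$ come from independent copies of a critical pair, and let $\varpi$ be a bounded representation with $|\det\varpi(G)|=1$. Let $n/\ell^2\to s>0$.
\begin{enumerate}
\item The variable $\ell^{-1}\log\|\varpi(G_1\cdots G_n)\|$ converges in law to $\Lambda_\varpi(s)$, and its mean tends to $\E\Lambda_\varpi(s)<\infty$.
\item If $n'=o(\ell^2)$, the maximum of $\ell^{-1}\log\|\varpi(G_a\cdots G_b)\|$ over $a\leq b\leq n$ with $b-a\leq n'$ tends to $0$ in probability.
\item If $\varpi$ is irreducible, then $\ell\,\lambda(\varpi(G))$ tends to $\kappa_\varpi=\lim_{s\to\infty}\E\Lambda_\varpi(s)/s<\infty$. This limit is positive if, for some $j$, $\varpi(e_j)\neq0$ and $\xi_0^j$ is not almost surely zero.
\end{enumerate}
\end{prop}

We apply this to the pair of Lemma \ref{l.blocks}. The representation $\varpi(x)=Q^{-1}xQ$ of $\cC$ is bounded and faithful. It is a direct sum of irreducible representations $\varpi_i$, which are bounded in orthonormal bases and satisfy $|\det\varpi_i(G)|=1$. Hence
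$$
\ell\,\E\tau\,\lambda_1(\eps)=\max_i\ \ell\,\lambda(\varpi_i(G))\longrightarrow\max_i\kappa_{\varpi_i}>0 .
$$
The norms $\|\varpi(x)\|$ and $\max_i\|\varpi_i(x)\|$ agree up to a factor $\eps^{-C}$, so $\Lambda_\varpi=\max_i\Lambda_{\varpi_i}+O(1)$. Each $\Lambda_{\varpi_i}(s)$ is the supremum of a Gaussian family with variances $O(s)$, hence has variance $O(s)$. It follows that $\E\Lambda_\varpi(s)/s\to\max_i\kappa_{\varpi_i}$. This gives the equivalent of $\lambda_1$, with $\Lambda(s)=\Lambda_\varpi(s/\beta)$.

To get the limit law, cut the sequence $(g_i)$ into blocks $G_1,G_2,\dots$ by iterating $\tau$, and put $n=\lfloor s\ell^2/\beta\rfloor$. With probability tending to $1$, the number of blocks completed at time $\lfloor sT\ell^2\rfloor$ is $n+o(\ell^2)$. So $\Pi_{\lfloor sT\ell^2\rfloor}$ is obtained from $G_1\cdots G_n$ by adding or removing $o(\ell^2)$ blocks, then adding an incomplete one. By the second part of the proposition and the tails in Lemma \ref{l.blocks}, the conjugates by $Q$ of these factors have norm $e^{o(\ell)}$ in probability. So do their inverses, the determinants having modulus $1$. The first part of the proposition concludes.
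\end{proof}

\begin{proof}[Proof of Lemma \ref{l.continuity}]
Subadditivity gives $\limsup\lambda(G_\eps)\leq\lambda(G_0)$. For the converse, choose $j$ with $\lambda(\pi_j(G_0))=\lambda(G_0)$. The algebra $\cC_\eps$ acts on linear forms by $(a\phi)(x)=\phi(xa)$, and it preserves
$$
I_\eps=\{\phi:\ \phi(e_jx)=\phi(x)\text{ for all }x\in\cC_\eps\}.
$$
Let $V$ be a non-zero submodule of $I_0$, and take $\phi\in V$ and $x$ with $\phi(x)\neq0$. Then $(e_jx\phi)(1)=\phi(x)\neq0$. So the idempotent $e_j$ does not vanish on $V$, and $\pi_j$ is a composition factor of $V$. Subspaces invariant under $G_0$ are submodules, because its support spans $\cC_0$. Hence all the non-zero ones in $I_0$ have top exponent $\lambda(G_0)$.

Let $\nu_\eps$ be a stationary measure for $G_\eps$ on the projective space of $I_\eps$. A limit point $\nu$ is stationary for $G_0$ and is carried by the projective space of $I_0$. Along the corresponding sequence, uniform integrability and the theorem of Furstenberg and Kifer give
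$$
\lambda(G_\eps)\geq\int\E\log\frac{|G_\eps\phi|}{|\phi|}\,d\nu_\eps\longrightarrow\int\E\log\frac{|G_0\phi|}{|\phi|}\,d\nu=\lambda(G_0),
$$
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l.blocks}]
\emph{Step 1: a connected limit group.} Let $\mathbf H$ be the complex Zariski closure of $\Sigma$ in $\cB_0^\times$. It is a group; let $\mathbf H^\circ$ be its identity component and $F=\mathbf H/\mathbf H^\circ$. Let $g^0\in\Sigma$ be the limit of $g$ in the coordinates of $\cB$, and $\sigma(g)\in F$ its class. Consider
$$
\tilde g=g\otimes\sigma(g)\in M_d(\K)\otimes\C[F].
$$
Through the regular representation of $F$, this is an analytic family of semisimple type with the same $r$. We repeat for it the construction of the limit algebra, and mark the resulting objects with a tilde. The algebra $\tilde\cB$ is graded by $F$. As $\tilde\Pi_N$ is homogeneous, its matrix of second moments is block diagonal, so the isotropic basis is homogeneous. Thus the part $\cC$ of degree $1$ is a family of algebras. It is the span of the subgroup of finite index $\Gamma_1=\{x:x\otimes1\in\tilde\Gamma\}$. The morphism $\psi:\tilde\cB\to\cB$ which forgets the degree is bounded by \eqref{e.bounded}, and its limit $\psi_0$ sends $\tilde\rho_\alpha$ to $\rho_\alpha$.

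Every $h\in\tilde\Sigma$ is homogeneous, and we claim that its degree is the class of $\psi_0(h)$ in $F$. This is clear if $q=0$. If $q>0$, Theorem \ref{t.diffusion} for $L_g$ and Lemma \ref{l.geometric} show that the maximal distance from $\Pi_n$ to $\Sigma$, for $n\leq N_\alpha$, tends to $0$ in probability. With probability close to $1$, these $\Pi_n$ stay in a compact set, in which the components of $\mathbf H$ are separated. Since $\Pi_{n+1}=\Pi_ng^0_{n+1}+o(1)$, an induction shows that the component close to $\Pi_n$ is $\sigma(g_1)\cdots\sigma(g_n)$. This proves the claim.

The semigroup $\Sigma_1=\tilde\Sigma\cap\cC_0$ spans $\cC_0$, by \eqref{e.span} for $\tilde g$. By the claim, $\psi_0(\Sigma_1)$ is a dense subset of $\Sigma\cap\mathbf H^\circ$, so $\psi_0$ maps the Zariski closure $\mathbf H_1$ of $\Sigma_1$ onto $\mathbf H^\circ$. Now $\psi$ is injective on $\cC_\eps$ for $\eps>0$, so it preserves spectra, and so does $\psi_0$ on $\cC_0$. The kernel of $\mathbf H_1\to\mathbf H^\circ$ is therefore unipotent, hence connected. Thus $\mathbf H_1$ is connected.

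\emph{Step 2: the blocks.} Let $\alpha$ be large, and toss a fair coin. On heads put $\tau=0$. On tails, let $\tau$ be the first $n\geq N_\alpha$ such that $\tilde\Pi_n$ has degree $1$. The delay $\tau-N_\alpha$ is then a hitting time for a fixed random walk on a finite group, so it has exponential tails. The assertions on $\tau$ and on $\max_{n\leq\tau}|\Pi_n|$ follow from Lemma \ref{l.geometric}. Moreover $G=\tilde\Pi_\tau$, which we identify with $\Pi_\tau$, converges in law to some $G_0$ with support $\Sigma_1$.

On $\cC$ we have $|\det L_G|=1$. Lemma \ref{l.continuity} and \eqref{e.first} give $\lambda(G_0)=\lim\E\tau\,\lambda_1(\eps)=0$, so all the exponents of $L^0_{G_0}$ vanish. Each $\pi_j(G_0)$ is strongly irreducible, as $\mathbf H_1$ is connected and spans $\cC_0$. By Furstenberg's theorem there are bases in which
\begin{equation}\label{e.conformal}
e^{-\chi_j(h)}\pi_j(h)\text{ is unitary for all }h\in\Sigma_1,\quad\text{where }\chi_j=\frac{\log|\det\pi_j|}{\dim\pi_j},
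\end{equation}
and we have $\E\chi_j(G_0)=0$.

Suppose that all the $\chi_j$ vanish on $\Sigma_1$. Since $h^{|F|}\in\Sigma_1$ for $h\in\tilde\Sigma$, the eigenvalues of the elements of $\tilde\Sigma$ have modulus $1$. The powers of $\int L_h\otimes\bar L_h\,d\tilde\rho_\alpha(h)$ then have bounded traces, so this matrix has spectral radius at most $1$. But for large $\alpha$ it is the limit of the same average over $h=\tilde\Pi_{N_\alpha}$. By the Perron--Frobenius theorem for the cone of positive matrices, that average has the eigenvalue $\E r^{N_\alpha}$, which tends to $\alpha/(\alpha-a)>1$. This is a contradiction. So $\xi_0=(\chi_j(G_0))_j$ is not almost surely zero.

\emph{Step 3: polynomial rates.} We have $\det L^0_x=\prod_j(\det\pi_j(x))^{m_j}$ on $\cC_0$, with integers $m_j\geq1$. Fix a small $\delta>0$. If $x\in\Gamma_1$ and $|x|\leq C\eps^{-\delta}$, then
\begin{equation}\label{e.det}
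|\det L_x^0|=1+O(\eps^c),
\end{equation}
and so $|\chi_j(x)|\leq C(1+\log^+|x|)$. Put $\xi^j=\chi_j(G)$ if $|G|\leq\eps^{-\delta}$, and $\xi^j=0$ otherwise. Then (C1) and the tails in (C2) hold. It remains to prove the two estimates in $\eps^c$, for which we may discard events of probability $O(\eps^c)$.

If $q=0$, build $G_\eps$ and $G_0$ from the same factors. Then $|G_\eps-G_0|\leq C^{\tau+1}\eps^c$ and $|G_0^{\pm1}|\leq C^{\tau+1}$. Both estimates follow from Step 2, on restricting to $\tau\leq\delta'\ell$ with $\delta'$ small.

Let now $q>0$. We may assume that the coin shows tails. For each degree $f$ which occurs, fix a product $w_f$ of elements of $\tilde\Omega$ of degree $f^{-1}$, with $w_1=1$. Its limit $w_f^0$ is in $\tilde K$. Put $X_n=\tilde\Pi_nw_f^0\in\cC_0$, where $f$ is the degree of $\tilde\Pi_n$ and the product is that of $\tilde\cB_0$. This is a fixed linear function of $\tilde\Pi_n$, and $X_\tau=G$. If $|\tilde\Pi_n|\leq\eps^{-\delta}$, then $X_n$ satisfies \eqref{e.det}, being close to $\tilde\Pi_nw_f$, and
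\begin{equation}\label{e.step}
\pi_j(X_{n+1})=\pi_j(X_n)\,\pi_j(k_n)+O(\eps^c)\quad\text{for some }k_n\in\tilde K\cap\cC_0 .
\end{equation}
The matrix $\pi_j(k_n)$ is unitary by \eqref{e.conformal}, since $\tilde K\cap\cC_0$ is a compact subgroup of $\Sigma_1$.

Let $\Delta(x)$ be the squared Euclidean norm of the traceless part of $\pi_j(x)\pi_j(x)^*$. It is a polynomial. For large $\alpha$, the number $\E\Delta(X_{N_\alpha})$ is in $\K$ and tends to $0$ by \eqref{e.conformal}, so it is $O(\eps^c)$. We apply Markov's inequality, and then \eqref{e.step} between $N_\alpha$ and $\tau$. We may assume there that $\tau-N_\alpha\leq\ell$ and that all the norms are at most $\eps^{-\delta'}$, with $\delta'$ as small as needed. This proves the last assertion of (C2).

For the mean, consider the polynomials $p=|\det\pi_j|^2$ and $p^-=|\det L^0|^2/p$. Then
$$
\log p(X_{n+1})-\log p(X_n)=\log(1+u_n)-\log(1+v_n),
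$$
where $u_n=p(X_{n+1})p^-(X_n)-1$ and $v_n=p(X_n)p^-(X_n)-1$. By \eqref{e.det} and \eqref{e.step}, both are $O(\eps^c)$ when $|\tilde\Pi_n|\leq\eps^{-\delta}$, with $c$ and $\delta$ independent of $\alpha$. Replace $\log(1+\cdot)$ by a Taylor polynomial for which the error is $O(\eps^{q+1})$, and let $R$ be the sum of the resulting increments over $n<N_\alpha$. For $\alpha$ large enough, Lemma \ref{l.moments} shows that the event $\max_{n\leq N_\alpha}|\tilde\Pi_n|>\eps^{-\delta}$ contributes $O(\eps)$ to $\E R$. The increments between $N_\alpha$ and $\tau$ are negligible as before, so
$$
2\dim\pi_j\ \E\xi^j=\E R+O(\eps^c).
$$
Since $\Prob(N_\alpha>n)=\E N_\alpha\,\Prob(N_\alpha=n)$, the number $\E R$ is the expectation of a polynomial in $\tilde\Pi_{N_\alpha}$ with coefficients in $\K$, whose degree does not depend on $\alpha$. Hence $\E R\in\K$. It tends to $0$ because $\E\xi^j\to\E\chi_j(G_0)=0$. So it is $O(\eps^c)$, and so is $\E\xi^j$.
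\end{proof}

\section{Proof of Proposition \ref{p.lpp}}

\begin{proof}
Let $D=\dim\cC$. For $i\neq j$, the space $e_i\cC_0e_j$ lies in the radical of $\cC_0$, whose $D$-th power is zero. Grouping the factors $D$ at a time, we find $c_0>0$ such that, for every itinerary,
\begin{equation}\label{e.radical}
|a_0e_{j_0}a_1\cdots e_{j_k}a_{k+1}|\leq C^{k+1}\eps^{c_0\lfloor k/D\rfloor}\prod_i|a_i| .
\end{equation}
In particular $\cost(\gamma)\geq c_0\lfloor k/D\rfloor$. Some itinerary $(j)$ has a finite cost, as $\sum e_j=1$.

Let $W^\eps$ be the piecewise linear path on $[0,s]$ with $W^\eps(is/n)=(\xi_1+\dots+\xi_i)/\ell$. By (C1), (C2) and Donsker's theorem it converges in law to $W$. By Kolmogorov's criterion, its $\frac13$-H\"older seminorm $\Theta$ is bounded in every $L^p$. Let $\gain(\gamma,t)$ be the sum of increments in \eqref{e.lpp} for the path $W^\eps$, and let $\Lambda^\eps$ be the corresponding supremum. Then
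\begin{equation}\label{e.gain}
|\gain(\gamma,t)|\leq\Theta\,s^{1/3}(k+1)^{2/3}.
\end{equation}
So, among paths with a given bound on $\Theta$, the supremum is uniformly approximated by a maximum over finitely many pairs $(\gamma,t)$ with distinct times in $s\Q$. Therefore $\Lambda^\eps$ converges in law to $\Lambda_\varpi(s)$.

By (C2), outside an event of probability $O(\ell^{-10})$, we have for all $i\leq n$ and all $j$
\begin{equation}\label{e.good}
|G_i|\leq\ell^C,\qquad e^{|\xi_i|}\leq\ell^C,\qquad e^{-\xi_i^j}\pi_j(G_i)\text{ is within }\eps^c\text{ of a unitary matrix}.
\end{equation}
The variable $\log\|\varpi(G_1\cdots G_n)\|$ is non-negative and is $O(\ell^2)$ in $L^2$, so the exceptional event affects neither the limit law nor the limit of the mean. We need a deterministic estimate, and a statement which rules out cancellations.

\begin{lemma}\label{l.products}
For every $c>0$ there are $c',C>0$ such that the following holds for small $\eps$ and $2\leq M\leq\eps^{-c'}$. Let $x_1,\dots,x_b\in\cC_\eps$, with $b\leq M$ and $|x_i|\leq M$. Assume that each $e^{-t_i^j}\pi_j(x_i)$ is within $\eps^c$ of a unitary matrix, for reals $t_i^j$ whose sums over intervals of values of $i$ have modulus at most $\log M$. Then $x=x_1\cdots x_b$ is invertible, $|x^{\pm1}|\leq M^C$, and each $e^{-\sum_it_i^j}\pi_j(x)$ is within $\eps^{c'}$ of a unitary matrix.
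\end{lemma}

\begin{lemma}\label{l.glue}
For every $\eta>0$ there are $m\geq1$ and $\delta>0$ such that, for small $\eps$ and for every linear map $\phi$ from $\C^D$ to a normed space,
$$
\Prob\big(\|\phi(G_1\cdots G_m)\|<\delta\|\phi\|\big)\leq\eta .
$$
\end{lemma}

The second assertion of the proposition follows from the bound on $\Theta$ and Lemma \ref{l.products}, with $M=\eps^{-\omega}$ and $\omega>0$ arbitrarily small. We turn to the first.

\emph{Upper bound.} Assume \eqref{e.good}. Insert $1=\sum e_j$ before and after each factor of $G_1\cdots G_n$, and expand. There are at most $(Jn)^{k+1}$ terms in which the index changes $k$ times. Between two changes we find a product
\begin{equation}\label{e.leg}
\prod_ie_jG_ie_j=e^{\sum_i\xi_i^j}\,e_j\prod_ix_i,\qquad x_i=e^{-\xi_i^j}e_jG_ie_j+1-e_j .
\end{equation}
Every $\pi_l$ is multiplicative on $\cC_\eps$ up to an error $O(\eps^c)$ times the norms, so every $\pi_l(x_i)$ is within $\eps^c$ of a unitary matrix, for a smaller $c$. Lemma \ref{l.products}, with $t=0$, gives $|\prod x_i|\leq\ell^C$. By \eqref{e.cost} and \eqref{e.radical}, the image under $\varpi$ of a term with itinerary $\gamma$ and times of change $t$ has norm at most
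$$
\ell^{C(k+1)}\,e^{\ell\gain(\gamma,t)}\min\big(C_\gamma\eps^{\cost(\gamma)},\ \eps^{c_0\lfloor k/D\rfloor}\big).
$$
By \eqref{e.gain}, the terms with $k\geq C(1+\Theta^3)$ contribute at most $1/2$, whereas the total norm is at least $1$. Hence $\ell^{-1}\log\|\varpi(G_1\cdots G_n)\|$ is at most $\Lambda^\eps+o(1)$ in probability. It is also at most $C(1+\Theta^3)$, which gives uniform integrability.

\emph{Lower bound.} Fix an itinerary $\gamma$ of finite cost, distinct times $t_l\in s\Q$, and small $\omega,\eta>0$. Choose $b$ such that the $t_l$ are multiples of $s/b$ and such that, with probability at least $1-\eta$, the path $W^\eps$ oscillates by at most $\omega$ on intervals of length $2s/b$. Take $m$ and $\delta$ from Lemma \ref{l.glue}, applied with $\eta/(b+1)$. Write
$$
G_1\cdots G_n=a_0X_1a_1\cdots X_ba_b,
$$
where $a_i$ is a product of $m$ consecutive factors located at $in/b+O(1)$. Given the $X_i$, consider the multilinear map
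$$
\Psi(z_0,\dots,z_b)=\varpi(z_0X_1z_1\cdots X_bz_b).
$$
The $a_i$ are independent of each other and of the $X_i$. Applying Lemma \ref{l.glue} to one variable at a time, we get $\|\varpi(G_1\cdots G_n)\|\geq\delta^{b+1}\|\Psi\|$ with probability at least $1-\eta$.

To bound $\|\Psi\|$ from below we may now choose the $z_i$ freely. Assume \eqref{e.good} and the bound on the oscillation. Let $\zeta_i$ be the sum of the vectors $\xi$ over the factors of $X_i$. By Lemma \ref{l.products} with $M=\eps^{-\omega}$, we have $|X_i|\leq\eps^{-C\omega}$, and each $e^{-\zeta_i^j}\pi_j(X_i)$ is within $\eps^{c'}$ of a unitary matrix. Let $I_l$ be the set of indices $i$ for which $X_i$ lies between the times $t_l$ and $t_{l+1}$. For small $\omega$, a second application of the lemma, as in \eqref{e.leg}, gives
$$
\prod_{i\in I_l}e_{j_l}X_ie_{j_l}=\exp\Big(\sum_{i\in I_l}\zeta_i^{j_l}\Big)\,e_{j_l}y_l,\qquad|y_l^{-1}|\leq\eps^{-C\omega},
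$$
where $C$ depends neither on $b$ nor on $\omega$. Let $v_0,\dots,v_{k+1}$ be in the unit ball. Take $z_0=v_0e_{j_0}$. For $i\in I_l$ take $z_i=e_{j_l}$, except for the last index of $I_l$, where $z_i=e_{j_l}y_l^{-1}v_{l+1}e_{j_{l+1}}$, the final idempotent being omitted if $l=k$. Then
$$
\Psi(z_0,\dots,z_b)=e^{\ell(\gain(\gamma,t)+o(1))}\,\varpi(v_0e_{j_0}v_1\cdots e_{j_k}v_{k+1}).
$$
By \eqref{e.cost},
$$
\ell^{-1}\log\|\Psi\|\geq\gain(\gamma,t)-\cost(\gamma)-C(k+1)\omega-o(1).
$$
Since $\omega$ and $\eta$ are arbitrary, and finitely many pairs $(\gamma,t)$ suffice to approximate $\Lambda^\eps$, we obtain $\ell^{-1}\log\|\varpi(G_1\cdots G_n)\|\geq\Lambda^\eps-o(1)$ in probability. This proves the first assertion.

\emph{The exponent.} Let $\varpi$ be irreducible, of dimension $u$. By Burnside's theorem it is onto $M_u(\K)$, so the image of the unit ball of $\cC_\eps$ contains a ball of radius $\eps^C$. Let $X$ be a matrix with $|\det X|=1$ and let $v$ be a unit vector. The map $a\mapsto X\varpi(a)v$ has norm at least $\eps^C\|X\|$. For $a=G_1\cdots G_m$, we always have $|X\varpi(a)v|\geq(\|X\|\,\|\varpi(a)\|)^{1-u}$. So Lemma \ref{l.glue} gives
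$$
\E\log|X\varpi(a)v|\geq(1-u\eta)\log\|X\|-C\ell-C_\eta .
$$
Take for $X$ an independent copy of $\varpi(G_1\cdots G_n)$, and iterate. Together with subadditivity, this yields
$$
\frac{(1-u\eta)\,\E\log\|X\|-C\ell-C_\eta}{n+m}\leq\lambda(\varpi(G))\leq\frac{\E\log\|X\|}{n}.
$$
Letting $\eps\to0$ and then $\eta\to0$, we find, for every $s>0$ and with $C$ independent of $s$,
$$
\frac{\E\Lambda_\varpi(s)-C}{s}\leq\liminf\ell\,\lambda(\varpi(G))\leq\limsup\ell\,\lambda(\varpi(G))\leq\frac{\E\Lambda_\varpi(s)}{s}.
$$
Hence the two limits in the third assertion exist, and they are equal and finite. Finally, let $\varpi(e_j)\neq0$ and $W_j\not\equiv0$. We have $\Lambda_\varpi(s)\geq W_j(s)-\cost(j)$ with a finite cost, and $\Lambda_\varpi(s)\geq0$ by the first assertion. So $\E\Lambda_\varpi(s)\to\infty$, and the left-hand side above is positive for large $s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l.products}]
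In a fixed basis, all the $L^0_x$ are block triangular, with diagonal blocks among the $\pi_j(x)$. A product of consecutive $\pi_j(x_i)$ is $e^{\sum t_i^j}$ times a matrix within $O(M\eps^c)$ of a unitary one, so its norm is at most $2M$. When a product of consecutive $L^0_{x_i}$ is expanded into diagonal and strictly triangular parts, the non-zero terms have fewer than $D$ strictly triangular factors. Such a product thus has norm at most $M^C$.

We have $\|L^\eps_{x_i}-L^0_{x_i}\|\leq M\eps^{c_1}$ for some $c_1>0$. Expanding according to the number of these errors, we get
$$
\|L^\eps_x-L^0_{x_1}\cdots L^0_{x_b}\|\leq\sum_{k\geq1}b^kM^{C(k+1)}(M\eps^{c_1})^k\leq M^{C'}\eps^{c_1}
$$
if $c'$ is small. This bounds $|x|$. It shows that $|\det L_x^\eps|\geq M^{-C}$, which bounds $|x^{-1}|$. Applied to the unit, it shows that $x$ is within $M^C\eps^{c_1}$ of the product of the $x_i$ in $\cC_0$, which gives the last assertion.
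\end{proof}

\begin{proof}[Proof of Lemma \ref{l.glue}]
Composing $\phi$ with a suitable functional, we may assume that it is a linear form. Let $\mu$ be the law of $G_0$, and let $u_k(m)$ be the supremum of $\mu^{*m}(V)$ over the subspaces $V\subset\cC_0$ of dimension $k$. It is non-increasing in $m$. By weak convergence and compactness of the unit sphere of forms, it suffices to prove that $u_k(m)\to0$ for $k<D$. We argue by induction, starting from $u_0=0$.

Suppose that $u_{k-1}(m)\to0$ and $u_k(m)\to u>0$. Fix $m$ so large that the set $\mathcal V$ of $k$-dimensional subspaces of $\mu^{*m}$-measure at least $u/4$ is finite. This is possible because their pairwise intersections have measure at most $u_{k-1}(m)$. For every $n$ there is a $V$ with $\mu^{*(n+m)}(V)\geq u/2$, and then $h^{-1}V\in\mathcal V$ with $\mu^{*n}$-probability at least $u/4$. So, for some $V_0\in\mathcal V$, the functions
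$$
f_n(V)=\mu^{*n}\{h:hV_0=V\}
$$
do not tend to $0$ in the space of square summable functions on the Grassmannian, seen as a discrete set.

We have $f_n=P^nf_0$, where $Pf(V)=\int f(h^{-1}V)\,d\mu(h)$. Since $\mu\{1\}\geq1/2$, the operator $P$ is the average of the identity and of a contraction, so its powers converge strongly. The limit of $f_n$ is a non-zero, non-negative, square summable function fixed by $P$. The points where it is maximal form a finite set, which is preserved by $\mu$-almost every $h$, hence by the Zariski closure of the group in (C1). This closure is connected, so it fixes each of these subspaces. It spans $\cC_0$, so they are left ideals. But they are translates of $V_0$, which contains invertible elements. Hence $k=D$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{t.main}}

\begin{proof}
Call a function \emph{tame} if it vanishes for small $\eps$, or is equivalent to $c\,\eps^q\ell^{-m}$ with $c>0$, $q\geq0$ rational and $m\in\{0,1\}$. We first show that $\lambda_1-\bar\lambda$ is tame. For families of semisimple type this follows from Theorem \ref{t.critical}, or from $0\leq2\lambda_1\leq\log r$ if $r\equiv1$.

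Assume next that $\Gamma$ acts irreducibly on $\K^d$, and let $\mathbf G$ be its Zariski closure. Its identity component is the product of a central torus and of a semisimple group $\mathbf S$. The weight spaces $V_1,\dots,V_b$ of this torus are permuted transitively by $\Gamma$. Choose an orthonormal basis in each of them. The blocks $V_i\to gV_i$ of $g$ are then bounded random Puiseux matrices with bounded inverses. Dividing each block by a measurably chosen root of order $d/b$ of its determinant, we get an analytic family $g'$.

This family is of semisimple type. Indeed, let $\mathbf T$ be the torus of matrices which are scalar on each $V_i$, and let $\mathbf G'$ be the Zariski closure attached to $g'$. The elements of $\mathbf G\mathbf T$ whose blocks have determinant $1$ form a group with identity component $\mathbf S$, and this group contains $\mathbf G'$. As $\mathbf G\subset\mathbf G'\mathbf T$, a comparison of dimensions shows that $\mathbf S$ is the identity component of $\mathbf G'$.

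On $V_i$, the products $g_n\cdots g_1$ and $g'_n\cdots g'_1$ differ by a product of scalars, taken along an irreducible Markov chain on $\{1,\dots,b\}$ whose stationary law is uniform. By the ergodic theorem these scalars grow at the rate $\bar\lambda$. So $\lambda_1-\bar\lambda=\lambda(g')$ is tame.

In general, take an orthonormal basis adapted to a composition series of $\K^d$. The diagonal blocks of $g$ are irreducible analytic families, of sizes $d_i$. Their mean exponents are $\bar\lambda+\delta_i$, where the $\delta_i$ are real bounded elements of $\K$ with $\sum d_i\delta_i=0$. By the previous case,
$$
\lambda_1-\bar\lambda=\max_i(\delta_i+\mu_i)
$$
with tame functions $\mu_i$. If all the $\delta_i$ and $\mu_i$ vanish, we are done. Otherwise, divide by the largest scale $\eps^q\ell^{-m}$ which occurs among them. Then $\delta_i$ and $\mu_i$ tend to limits $a_i$ and $b_i\geq0$, not all zero. Since $\sum d_ia_i=0$, either some $a_i$ is positive, or all the $a_i$ vanish and some $b_i$ is positive. In both cases $\max(a_i+b_i)>0$, so $\lambda_1-\bar\lambda$ is tame.

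Finally we apply this to the exterior powers of $g$. The sums $s_k=\sum_{i\leq k}(\lambda_i-\bar\lambda)$ are tame, and $0\leq s_k\leq ks_1$. If $s_1\equiv0$, all the exponents coincide. If not, each ratio $s_k/s_1$ converges, which gives the constants $c_k$. Their sum is zero and $c_1>0$, so $c_d<0$.
\end{proof}

\section{Applications to spin chains and dynamics}

We first give the analogue, in every dimension, of the critical case of the Derrida--Hilhorst model. The costs are explicit here, and the constant depends only on a covariance matrix.

\begin{cor}\label{c.diagonal}
Let $d\geq2$ and $g=\diag(e^{z_1},\dots,e^{z_d})+\eps B$, where $(z,B)$ is bounded and $z\in\R^d$ is centred. For all $i\neq j$, assume that $z_i-z_j$ is not almost surely zero, and that $B_{ij}$ is not almost surely equal to a constant multiple of $e^{z_i}-e^{z_j}$. Then
$$
\lim_{\eps\to0^+}|\log\eps|\,\lambda_1(\eps)=\lim_{s\to\infty}\frac{\E\Lambda(s)}s\in(0,\infty),
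$$
where $W(1)$ has the covariance of $z$ and $\cost(j_0,\dots,j_k)=k$.
\end{cor}

\begin{proof}
Give $\cC=M_d(\K)$ the basis made of the matrix units $E_{ii}$ and of the $\eps E_{ij}$, $i\neq j$. In $\cC_0$ the off-diagonal part has square zero, the $\pi_j$ are the diagonal entries, and we can take $e_j=E_{jj}$. For the identity representation, \eqref{e.cost} gives the stated costs. Let $(G,\xi)$ be $(I,0)$ with probability $1/2$, and otherwise let $G=|\det g|^{-1/d}g$ and $\xi^j=z_j-\frac1d\sum_iz_i$. Condition (C2) is clear.

The group generated by the support of $G_0$ projects onto a group of positive diagonal matrices, whose Zariski closure is connected. The kernel of the projection is unipotent, so the connectedness in (C1) holds. The span of this group is a subalgebra which separates the diagonal entries. It thus contains an element with distinct diagonal entries, which becomes diagonal after a conjugation by $1+x$, for some off-diagonal $x$. The conjugated subalgebra contains the $E_{jj}$, so it is spanned by basis vectors. The conjugation changes $B_{ij}$ by a constant multiple of $e^{z_i}-e^{z_j}$, so no basis vector is missing. Hence the pair is critical, and Proposition \ref{p.lpp} applies.

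The identity steps halve both the exponent and the covariance. Subtracting the mean of the coordinates of $W$ does not change $\E\Lambda(s)$. Since $\E\log|\det g|=O(\eps)$, the result follows.
\end{proof}

\begin{remark}
The Potts chain with $d$ states, coupling $\ell$ and independent fields distributed like $z$ has the transfer matrix $(\exp(z_i+\ell\delta_{ij}))_{i,j}$. This is $e^\ell g(e^{-\ell})$, with $B_{ii}=0$ and $B_{ij}=e^{z_i}$ for $i\neq j$. The assumption on $B$ then follows from those on $z$. Under these, the logarithm of the partition function per site is $\ell+(\kappa+o(1))/\ell$ as $\ell\to\infty$, where $\kappa$ is the limit in Corollary \ref{c.diagonal}. For $d=2$ this is the leading correction obtained in \cite{GG,DSS,CGGH}.
\end{remark}

We end with the horocycle walk of \cite{EH}, to which we add random steps along a geodesic. It shows that a positive power and the logarithm can occur together.

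\begin{cor}\label{c.horocycle}
Let $p\geq1$ be an integer, let $H=\diag(1,-1)$, and let
$$
g=e^{\eps\zeta H}(I+\eps^pU),
$$
where $\zeta$ and $U$ are independent and uniform in $\{-1,1\}$ and in $\{E_{12},E_{21}\}$. There are constants $\kappa_p>0$ such that
$$
\lambda_1\sim\frac\eps2\ \text{ if }p=1,\qquad\lambda_1\sim\kappa_2\,\eps^2\ \text{ if }p=2,\qquad\lambda_1\sim\kappa_p\,\frac{\eps^2}{|\log\eps|}\ \text{ if }p\geq3 .
$$
\end{cor}

\begin{proof}
For $\eps>0$, the group generated contains $e^{2\eps H}$. A finite invariant set of lines would therefore consist of coordinate axes, and each axis is sent off the axes by some value of $g$. So $g$ is of semisimple type.

Put $\bar U=\E U$, whose eigenvalues are $\pm1/2$. If $p=1$, then $r=1+\eps+o(\eps)$ and $\Pi_{\lfloor s/\eps\rfloor}$ tends to $e^{s\bar U}$, by \cite{EH}. If $p\geq2$, then $\E[gg^*]\leq(1+C\eps^2)I$, while $\E[g\otimes g]$ has non-negative entries and a diagonal entry $\cosh2\eps$. So $q=2$. By the diffusion approximation for Markov chains \cite[Chapter 11]{SV}, the product $\Pi_{\lfloor s/\eps^2\rfloor}$ converges in law. With $w$ a standard Brownian motion, the limit is $e^{w(s)H}$ if $p\geq3$, and it solves $dZ=ZH\circ dw+Z\bar U\,ds$ if $p=2$. The first limit has exponent $0$. The second has a positive exponent by Furstenberg's theorem, since its support at time $s>0$ contains $e^{s(\bar U+hH)}$ for all real $h$. By \eqref{e.first}, these exponents are the values of $\lambda_*$, and Theorem \ref{t.critical} concludes.
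\end{proof}

\begin{remark}
In the hyperbolic plane, the walk with $p=1$ follows a geodesic at constant speed, as in \cite{EH}. For $p\geq3$, it looks at time $\eps^{-2}$ like a Brownian motion on a geodesic, with no drift and no trace of the horocyclic steps. These steps matter at time $\eps^{-2}|\log\eps|^2$. Raising $p$ makes them smaller by a power of $\eps$, yet it changes the rate of escape only by a constant factor.
\end{remark}

\end{document}
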